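# Why does the average dataset converge? A short proof of the MCI convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite set of items and prescribe realizable counts for a fixed family of itemsets. Let the number of transactions tend to infinity while the prescribed frequencies converge. The mutual constrained independence (MCI) convergence theorem of Delacroix, Lenca and Lallich states that the average distribution of the compatible datasets then converges to the unique solution of a linear and loglinear system.

We give a short proof. A change of summation index shows that, in the limit, each loglinear equation has zero mean square error, and a comparison of signs shows that the system has at most one solution. The proof uses no entropy, no estimate of factorials and no optimization. It allows vanishing probabilities, for which the loglinear equations are read in product form.

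*Keywords:* itemset mining, mutual constrained independence, maximum entropy model, factorial moments

## 1. Introduction

To decide whether the frequency of an itemset is redundant, one needs to know which value the other known frequencies lead one to expect. Delacroix, Lenca and Lallich [4] define this value by averaging over all datasets which agree with the known frequencies and letting the datasets grow. Their construction raises three questions:

1. Does the average converge?
2. Is the limit independent of the way in which the known frequencies are approached?
3. Which equations characterize it?

Their MCI convergence theorem [4, Theorems 1 and 2] answers all three. The purpose of this article is to give it a simpler proof.

Questions of this kind are classically treated by entropy concentration [17, 8, 3, 7, 12]. One estimates multinomial coefficients and shows that distributions of nearly maximal entropy outweigh all others. For exact counts which are the successive multiples of a fixed vector, Gaussian limits are also known [16, 15]. The argument of [4] is of a different kind: it exchanges a few rows of a dataset for other rows with the same itemset counts. Its delicate step is to show that the rows become asymptotically independent.

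We keep the exchange idea of [4] and remove that step. Exchanging rows shows that certain monomials $\xi^u$ and $\xi^v$ in the limiting empirical distribution $\xi$ have the same expectation. Our observation is that the exchange applies equally to $\xi^{2u}$, $\xi^{u+v}$ and $\xi^{2v}$, so that

$$\mathbb E\left[(\xi^u-\xi^v)^2\right]=0 .$$

Hence $\xi$ itself satisfies the equations of the model. As these have at most one solution, the three questions are answered together. The ingredients are classical, and section 5.3 gives their origins. To our knowledge, this proof of the theorem is new.

## 2. Preliminaries

### *2.1. Notations*

We follow the terminology of [4]. Consider $m$ items $a_1,\dots,a_m$ and let $d=2^m-1$. An itemset is a conjunction of items, the empty conjunction being $\top$. The possible transactions are the atoms $\omega_0,\dots,\omega_d$, where the binary digits of $i$ indicate which of $a_1,\dots,a_m$ are present in $\omega_i$. A measure is identified with the nonnegative vector of its values on the atoms. The probability measures form the simplex $\Delta\subset\mathbb R^{d+1}$.

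For nonnegative vectors $x,u$ and for $h\in\mathbb N^{d+1}$, we write

$$x^u=\prod_{i:\,u_i>0}x_i^{u_i},\qquad |u|=\sum_i u_i,\qquad h!=\prod_i h_i! .$$

A real vector $y$ is split into its positive and negative parts as $y=y^+-y^-$.

We use one textbook fact, the Helly–Prokhorov selection theorem [1]. Any sequence of random vectors $\xi_k$ in the compact set $\Delta$ has a subsequence which converges in distribution to a random vector $\xi$ in $\Delta$. This means that $\mathbb E[\varphi(\xi_k)]\to\mathbb E[\varphi(\xi)]$ along the subsequence, for every continuous $\varphi:\Delta\to\mathbb R$.

### *2.2. Constraint systems and transfer matrix*

A **constraint system** $\mathcal C=(\mathcal K,f_{|\mathcal K})$ consists of a set $\mathcal K$ of itemsets and of the frequencies which some $f\in\Delta$ gives to them. The **reduced transfer matrix** $T_{\mathcal K}$ has one row for each $I\in\mathcal K$. The $i$-th entry of this row is $1$ if $\omega_i$ implies $I$, and $0$ otherwise.

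Let $\overline{\mathcal K}=\mathcal K\cup\{\top\}$. Then $x\in\Delta$ satisfies $\mathcal C$ exactly when $T_{\overline{\mathcal K}}\,x=T_{\overline{\mathcal K}}\,f$. In the lemmas below, $A$ is any integer matrix with $d+1$ columns which, like $T_{\overline{\mathcal K}}$, has a row of ones.

## 3. Finite approach

Let $g=Ah_0$ for some nonzero $h_0\in\mathbb N^{d+1}$, and let $n=|h_0|$. A dataset is an ordered list of transactions, and it is compatible with $g$ if its vector $h$ of atom counts satisfies $Ah=g$. Each such $h$ has $|h|=n$ and comes from $n!/h!$ datasets. The count vector $H$ of a uniformly chosen compatible dataset therefore has the law

$$\mathbb P(H=h)=\frac{1}{Z(g)\,h!}\quad\text{for } Ah=g,\qquad\text{where}\quad Z(c)=\sum_{h\in\mathbb N^{d+1},\ Ah=c}\frac1{h!}.$$

An empty sum is zero. When $A=T_{\overline{\mathcal K}}$, the **average measure** of [4] is $\mu=\mathbb E[H]$.

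**Lemma 1.** *Let $u,v\in\mathbb N^{d+1}$ satisfy $Au=Av$, so that $|u|=|v|=s$, say. If $n\ge s$, then*

$$\bigl|\,\mathbb E[(H/n)^u]-\mathbb E[(H/n)^v]\,\bigr|\le s^2/n .$$

*Proof.* Let $(h)_u=\prod_i\prod_{0\le j<u_i}(h_i-j)$. The quotient $(h)_u/h!$ equals $1/(h-u)!$ if $h\ge u$ coordinatewise, and $0$ otherwise. Taking $h-u$ as the summation index, and doing the same for $v$, we get

$$\mathbb E[(H)_u]=\frac{Z(g-Au)}{Z(g)}=\frac{Z(g-Av)}{Z(g)}=\mathbb E[(H)_v]. \tag{1}$$

Now $(H)_u/n^s$ is obtained from $(H/n)^u$ by replacing its factors $H_i/n$ with $(H_i-j)/n$. All these factors lie in $[-1,1]$, so the product changes by at most $\sum_i\sum_{j<u_i}j/n\le s^2/(2n)$. The same bound holds for $v$. □

## 4. Asymptotic approach

### *4.1. The MCI convergence theorem*

We call a sequence $(g^{(k)})$ of vectors indexed by $\overline{\mathcal K}$ **admissible** for $\mathcal C$ if:

- each $g^{(k)}$ equals $T_{\overline{\mathcal K}}\,h$ for some $h\in\mathbb N^{d+1}$;
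- $n_k=g^{(k)}_\top\to+\infty$;
- $g^{(k)}_I/n_k\to f_I$ for every $I\in\mathcal K$.

We discard the finitely many terms with $n_k=0$, and write $H^{(k)}$ and $\mu^{(k)}$ for the count vector and the average measure defined by $g^{(k)}$.

**Theorem 1** ([4, Theorem 1]). *For every constraint system $\mathcal C$, there is a unique probability measure $p$ such that $\mu^{(k)}/n_k\to p$ for every admissible sequence.*

### *4.2. Proof of the convergence theorem*

We prove the strong version of the theorem, which also identifies $p$. Its statement requires two notions.

*Preliminary step 1: Largest derivable constraint system.* Let $\mathcal K^*$ be the set of itemsets whose frequency is the same under all probability measures satisfying $\mathcal C$, and let $K^*$ be the vector of these frequencies. They form the largest derivable constraint system of [4]. Note that $\overline{\mathcal K}\subset\mathcal K^*$.

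*Preliminary step 2: Equations.* For $x\in[0,1]^{d+1}$, let $\underline{\ln}(x)$ be the coordinatewise logarithm, with $\underline{\ln}(0)=-\infty$. To avoid subtracting infinities, we read the equation $y^T\underline{\ln}(x)=0$ as

$$\sum_{y_i>0}y_i\,\underline{\ln}(x_i)=\sum_{y_i<0}|y_i|\,\underline{\ln}(x_i).$$

The condition $\underline{\ln}(x)\in\operatorname{Ker}(A)^\perp$ thus means that

$$x^{y^+}=x^{y^-}\qquad\text{for all } y\in\operatorname{Ker}(A). \tag{2}$$

This is the product form used in [4, section 7.2]. For each $y$, it agrees with the ordinary reading whenever the sum $\sum_{y_i\ne0}y_i\,\underline{\ln}(x_i)$ is defined (see also section 5.2). We say that $x$ is **$A$-balanced** if (2) holds.

**Lemma 2.** *Two $A$-balanced vectors $x,z$ with $Ax=Az$ are equal.*

*Proof.* Suppose that $y=x-z\in\operatorname{Ker}(A)$ is nonzero. Its coordinates sum to zero, so it has coordinates of both signs. We have $x_i>z_i\ge0$ where $y_i>0$, and $z_i>x_i\ge 0$ where $y_i<0$. Hence

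$$x^{y^+}>z^{y^+}=z^{y^-}>x^{y^-},$$

which contradicts (2). □

**Lemma 3.** *If $x\in[0,1]^{d+1}$ satisfies $x^{y^+}=x^{y^-}$ for all integer vectors $y\in\operatorname{Ker}(A)$, then $x$ is $A$-balanced.*

*Proof.* Taking roots gives the equation for rational $y$. Now let $y\in\operatorname{Ker}(A)$ be real. The vectors of $\operatorname{Ker}(A)$ which vanish wherever $y$ does form a subspace defined over $\mathbb Q$. So $y$ is a limit of rational vectors of this subspace, and these eventually have the same signs as $y$. The equation passes to the limit because $t\mapsto c^t$ is continuous on $(0,+\infty)$ for every $c\ge0$. □

*Strong version of Theorem 1 and proof.*

**Theorem 2** ([4, Theorem 2]). *For every constraint system $\mathcal C$, there is a unique $p\in[0,1]^{d+1}$ such that*

$$T_{\mathcal K^*}\,p=K^*\qquad\text{and}\qquad\underline{\ln}(p)\in\operatorname{Ker}(T_{\mathcal K^*})^\perp, \tag{3}$$

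*the second condition being read as in (2). Moreover, $\mu^{(k)}/n_k\to p$ for every admissible sequence.*

*Proof.* Let $A=T_{\overline{\mathcal K}}$ and $b=Af$. Admissible sequences exist: take $g^{(k)}=A\lceil kf\rceil$, with coordinatewise rounding. Consider any admissible sequence and put $\xi_k=H^{(k)}/n_k\in\Delta$, so that $\mathbb E[\xi_k]=\mu^{(k)}/n_k$.

Let $\xi$ be the limit in distribution of a subsequence of $(\xi_k)$. Since $A\xi_k=g^{(k)}/n_k\to b$, we have $A\xi=b$ almost surely. By Lemma 1, for $w\in\mathbb N^{d+1}$ the moment $\mathbb E[\xi^w]$ depends only on $Aw$.

Take an integer vector $y\in\operatorname{Ker}(A)$, and let $u=y^+$ and $v=y^-$. The vectors $2u$, $u+v$ and $2v$ have the same image under $A$. Therefore

$$\mathbb E\left[(\xi^u-\xi^v)^2\right]=\mathbb E[\xi^{2u}]-2\,\mathbb E[\xi^{u+v}]+\mathbb E[\xi^{2v}]=0. \tag{4}$$

There are countably many such $y$, so $\xi$ is almost surely $A$-balanced by Lemma 3.

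In particular, there exists an $A$-balanced $p\in\Delta$ with $Ap=b$. By Lemma 2 it is unique, so it depends only on $\mathcal C$, and $\xi=p$ almost surely. Every subsequence of $(\xi_k)$ thus has a further subsequence along which $\mathbb E[\xi_k]\to p$. Hence $\mu^{(k)}/n_k\to p$.

Finally, $p$ satisfies $\mathcal C$, so $T_{\mathcal K^*}\,p=K^*$. It is $T_{\mathcal K^*}$-balanced because $\operatorname{Ker}(T_{\mathcal K^*})\subset\operatorname{Ker}(A)$. So $p$ solves (3), and Lemma 2 applied to $T_{\mathcal K^*}$ shows that no other vector does. □

As admissible sequences exist, Theorem 1 follows, including its uniqueness assertion. The proof also shows that $\xi_k\to p$ in probability.

## 5. Mutual constrained independence

The limit $p$ is the **MCI model** of $\mathcal C$. This section relates it, and the proof just given, to earlier work. Nothing in it is needed for Theorems 1 and 2.

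### *5.1. Relation to MaxEnt models*

The identification of $p$ with the MaxEnt model [4, Theorem 3] follows from (2) by a standard computation.

**Theorem 3.** *Let $P$ be the set of probability measures satisfying $\mathcal C$. If $p_i=0$, then $q_i=0$ for every $q\in P$. Moreover, $p$ is the unique maximizer on $P$ of the entropy $S(q)=-\sum_{q_i>0}q_i\ln q_i$.*

*Proof.* Let $q\in P$ and $y=q-p\in\operatorname{Ker}(T_{\mathcal K^*})$. Where $y_i<0$ we have $p_i>q_i\ge 0$, so $p^{y^+}=p^{y^-}>0$. Thus $p_i>0$ whenever $y_i\neq0$, which proves the first assertion. Taking logarithms gives $\sum_{p_i>0}(q_i-p_i)\ln p_i=0$. Hence

$$S(p)-S(q)=\sum_{q_i>0}q_i\ln(q_i/p_i).$$

By Gibbs' inequality, this sum is positive unless $q=p$. □

### *5.2. Vanishing coordinates*

The proof in [4] treats $\operatorname{Ker}(T_{\mathcal K^*})$ as the space spanned by the differences of points of $P$. When this is so, Theorem 3 shows that every $y$ in this kernel vanishes wherever $p$ does. The sums $\sum_{y_i\ne0}y_i\ln p_i$ then have only finite terms, and (3) holds in the ordinary sense.

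In general the kernel is larger, and a convention is unavoidable. Let $m=3$ and give frequency $1/2$ to each of $a_1$, $a_2$, $a_1\wedge a_3$ and $a_2\wedge a_3$. Every $x\in P$ has $x_2=x_4=x_6=0$. Writing $e_i$ for the unit vectors, both $(e_0+e_7)/2$ and $(e_3+e_5)/2$ belong to $P$, so $a_1\wedge a_2\notin\mathcal K^*$. The vector

$$y=e_0-e_2-e_4+e_6$$

is annihilated by the row of every other itemset, so it lies in $\operatorname{Ker}(T_{\mathcal K^*})$. For every $x\in P$, the sum $y^T\underline{\ln}(x)$ has infinite terms of both signs. Cancelling them formally does not help, since it leaves $\ln p_0+\infty$ at $x=p$, where $p_0>0$. With the reading (2), the theorem holds in this case as in all others.

### *5.3. Relation to earlier proofs*

*The original argument.* Identity (1) is the row exchange of [4], written in terms of counts. There it is applied to the vectors of a basis of the kernel. To turn it into an equation for the mean, that proof needs the rows $L_1,L_2,\dots$ to be asymptotically independent. This is derived from the equality

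$$\mathbb P(L_2=\omega_j\mid L_1=\omega_i)=\mathbb P(L_2=\omega_j\mid H_i\ge1),$$

which does not hold in general. For two transactions and two items of count one each, with $i=0$ and $j=3$, its sides are $1$ and $1/2$. Equation (4) replaces this whole step, together with the positivity argument which precedes it. Lemma 2 replaces the use of Lagrange multipliers.

*Entropy concentration.* To obtain Theorem 2 by the classical method [17, 8, 3, 7], one has to:

- estimate $n!/h!$ in terms of the entropy of $h/n$;
- produce, for each $k$, a nonnegative integer solution of $Ah=g^{(k)}$ such that $h/n_k$ approaches the entropy maximizer;
- derive (3) from the optimality of this maximizer, which may lie on the boundary of $\Delta$.

The second task needs care, because the counts are exact and the polytopes vary with $k$. It is often eased by allowing a tolerance in the constraints [7, 12], or by taking $g^{(k)}=kg$ as in [16, 15], where finer Gaussian asymptotics are obtained. None of the three tasks arises in section 4.2. On the other hand, the classical method gives exponential bounds on deviations, which our argument does not.

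*Origin of the ingredients.* Identity (1) is also an iterate of the contiguity relation for $A$-hypergeometric polynomials (see [10, equation (11)]). Equations (2) are the known implicit description of the closure of a discrete exponential family [6, 13]. The existence and uniqueness of their solution with given marginals is known as Birch's theorem, after [2]. It is reproved above rather than assumed. Sign comparisons are a familiar route to such uniqueness statements [11].

The principle that a symmetry with respect to an additive statistic leads to mixtures of exponential families belongs to the theory of de Finetti-type theorems [5, 9, 14]. Equation (4) is an elementary instance of it, obtained by the standard device of showing that an expected square vanishes.

## 6. Conclusion

Why does the average dataset converge? In the limit, the moment of order $u$ of the empirical distribution depends only on the itemset counts $Au$. Expanding a square turns this symmetry into the equations of the MCI model, and these equations leave room for only one distribution. This gives the existence of the model, its characterization and the convergence towards it, for every constraint system and every admissible sequence.
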